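# The cluster problem without a centered minimizer: an $n^{2/3}$ law

Claude

*Autonomous unpublished manuscript*

**Abstract** Wechsung, Schaber and Barton found a threshold on the pre-factor $K$ of second-order relaxations below which the cluster around a nondegenerate minimizer consists of one box. They assumed that the minimizer lies at the center of its box. Here the size of the branch-and-bound tree is determined without this assumption, for an interior minimizer, a known optimal value and no domain reduction. For a well-conditioned problem in $n$ variables with curvature $\lambda$, let $\sigma=(n^2K/\lambda)^{1/3}$ and suppose $\sigma\le n$. If the pre-factor is attained on all boxes, then every subdivision fixed in advance visits $e^{\Omega(\sigma)}$ nodes for all but a fraction $O(e^{-\sigma/16})$ of the minimizer locations when the curvature is uniform, with other constants for bounded condition numbers. So does midpoint branching with any choice of variables. Conversely, one subdivision with randomly perturbed cuts visits $e^{O(\sigma)}$ nodes at every location, up to factors polynomial in $n$ and in the logarithm of the tolerance. Thus these rules admit no dimension-free threshold, yet any $K=o(n\lambda)$ suffices to avoid exponential growth. For small tolerances and almost every location, the asymptotic node count of bisection is found for every Hessian. The best constant in the exponent among fixed subdivisions is found for isotropic Hessians with $\ln n\ll\sigma\ll n$. Lower bounds are also proved for αBB relaxations with fixed α and for termwise McCormick relaxations of quadratics.

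**Keywords** Cluster problem · Branch-and-bound · Convergence order · Branching rules · Lower bounds

**Mathematics Subject Classification** 90C26 · 65K05 · 68Q25 · 52C22

## 1 Introduction

A continuous branch-and-bound algorithm can spend most of its time on boxes close to a global minimizer. Du and Kearfott [6] related this cluster problem to the convergence order of the lower bounds, and Neumaier [11] estimated the size of the cluster by a ratio of volumes. These analyses explain the role of the termination tolerance: at a nondegenerate minimizer, second-order bounds keep the cluster from growing as the tolerance is reduced.

The role of the dimension $n$ is more delicate. Wechsung, Schaber and Barton [14] observed that the volume ratio is misleading for large $n$ and counted covering boxes directly. With $K$ the pre-factor of the relaxations and $\lambda$ the smallest eigenvalue of the Hessian, they obtained one box for $K\le\lambda/8$ and polynomially many for $K\le9\lambda/4$. Kannan and Barton [9] extended this approach to constrained problems. The count in [14] requires the minimizer to be at the center of a box. At the other extreme, a minimizer at a vertex of a grid belongs to $2^n$ boxes, however small $K$ is. This leaves open what happens when the boxes have not been arranged around the solution.

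This question is answered below. Let $\sigma=(n^2K/\lambda)^{1/3}\le n$, and suppose that the objective lies between two quadratics with curvature comparable to $\lambda$. When the pre-factor is sharp, *no* subdivision into boxes that is fixed in advance can avoid $e^{\Omega(\sigma)}$ nodes at a typical minimizer location. Midpoint branching with arbitrary variable selection cannot avoid them either (Theorem 1). On the other hand, a single subdivision attains $e^{O(\sigma)}$, up to polynomial factors, at *all* locations (Theorem 2). Theorems 3 and 4 make these estimates precise for small tolerances. Theorem 5 replaces sharpness by the actual gaps of the αBB [1] and McCormick [10] relaxations.

The exponent $2/3$ is known for one particular partition. Aiger, Kaplan and Sharir [2] bounded the volume of the sum of a unit cube and a ball of radius $r$ by $\mathrm{poly}(n)\exp(\frac32(2\pi)^{1/3}(nr)^{2/3})$. This volume is the mean number of cells of a randomly shifted grid that meet the ball; see also [8]. Their estimate is, in essence, the upper half of Theorem 4.

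Lower bounds for all partitions have been obtained by enlarging the cells and averaging [7, 13], and this idea is also used here. Those bounds rest on the Brunn–Minkowski inequality and give the exponent $r\sqrt n$, which cannot be improved for cells of arbitrary shape with the diameter of the cube [7]. The present analysis needs a lower bound that is specific to boxes and holds at nearly every point. It also needs an upper bound that holds at every point and on every level of one tree.

## 2 Analysis of the cluster problem for arbitrary minimizer locations

Let $C=[0,1]^n$. A box $X$ has sides $s_i(X)=x_i^U-x_i^L>0$ and width $w(X)=\max_i s_i(X)$. Volume is denoted by $|\cdot|$, the Euclidean norm by $\|\cdot\|$, and the distance from a point to a set by $d(\mathbf x,A)$.

**Assumption 1** The function $f:C\to\mathbb R$ is continuous and has a unique global minimizer $\mathbf x^*\in\operatorname{int}C$, with value $f^*$.

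Where needed, one of the following conditions on $C$ is added:

$$f(\mathbf x)-f^*\le\tfrac\Lambda2\|\mathbf x-\mathbf x^*\|^2,\tag{1}$$

$$f(\mathbf x)-f^*\ge\tfrac\lambda2\|\mathbf x-\mathbf x^*\|^2.\tag{2}$$

A family of problems is *well-conditioned* if both hold with $\Lambda/\lambda$ bounded.

**Definition 1** Lower bounds $LB(X)$, for instance minima of convex relaxations, have *pre-factor* $K>0$ if

$$0\le\min_Xf-LB(X)\le Kw(X)^2\quad\text{for all boxes }X\subset C.$$

They are *sharp* if the second inequality is always an equality.

Sharpness is the worst case considered in [14]. It is realized by lowering the convex envelope of $f$ on $X$ by $Kw(X)^2$. Any guarantee stated in terms of $K$ must therefore cover it.

**Assumption 2** The value $f^*$ is known and the tolerance is $\varepsilon>0$. Starting from $C$, a visited node $X$ is branched exactly when $LB(X)<f^*-\varepsilon$. Branching cuts $X$ into two boxes by a hyperplane $x_i=c$, and both are visited. No domain reduction or other deletion test is used. The number of visited nodes is $N(\varepsilon)$.

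For sharp bounds, a node $X$ and all its ancestors are branched if

$$f(\mathbf y)-f^*+\varepsilon<Kw(X)^2\quad\text{for some }\mathbf y\in X.\tag{3}$$

In proofs of lower bounds it may be assumed that $N(\varepsilon)<\infty$. Two classes of branching rules are considered.

**Definition 2** A *prescribed subdivision* is an infinite binary tree of boxes with root $C$, chosen independently of the problem, that has finitely many nodes of width greater than $\delta$ for each $\delta>0$. For $0<\delta<1$, let $\mathcal P_\delta$ be the set of nodes of width at most $\delta$ whose parent has width greater than $\delta$.

The boxes in $\mathcal P_\delta$ tile $C$. No restriction is placed on their shapes, and the cuts may differ from node to node. The subdivision may be tuned to $n$, $K$ and the curvature.

**Definition 3** A *Lipschitz rule* is specified by 1-Lipschitz functions $c_1,\dots,c_n:[0,1]\to[0,1]$ that map $(0,1)$ into itself. A node whose $i$th side is still $[0,1]$ can be cut in coordinate $i$ only at $c_i(x_i^*)$. The choice of variables and all other cuts are arbitrary and may use full knowledge of the problem.

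This class contains branching at the midpoint, at the optimal incumbent, or at a fixed convex combination of the two, with or without clipping away from the bounds. For $f=\frac\Lambda2\|\mathbf x-\mathbf x^*\|^2$, the incumbent may be replaced by the minimizer of the relaxation $f-Kw(X)^2$ or of the αBB relaxation. Branching points of this type are common in solvers [3].

### 2.1 A lower bound at nearly every location

A typical point of a box is within relative distance about $k/n$ of $k$ facets. Crossing any subset of them costs a distance of about $k^{3/2}/n$. The first lemma turns this observation into a statement about arbitrary tilings, in which nothing is known about the boxes behind those facets.

The following Chernoff bound is used repeatedly: a binomial variable with mean $\mu$ is smaller than $\mu/2$ with probability at most $e^{-\mu/8}$.

**Lemma 1** *Let $\mathcal P$ be a finite tiling of $C$ by boxes, each having at least $m$ sides of length at most $1/2$. Let $k$ be an integer with $1\le k\le m/4$. For each $X\in\mathcal P$ let $X^\circ\subset X$ be closed, and suppose $\sum_X|X^\circ|\ge1-\eta$. Then every $\mathbf x\in C$ outside a set of volume at most $\eta+2e^{-k/4}$ is within distance $4k^{3/2}/m$ of more than $2^{k/2}$ of the sets $X^\circ$.*

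*Proof* Let $G$ be the set of points for which the conclusion fails, and put $t=2k/m\le1/2$. For each $X$, select $m$ coordinates with $s_i\le1/2$. In each of them mark an endpoint: $x_i^U$ if $x_i^U\le3/4$, and otherwise $x_i^L$, which then exceeds $1/4$.

Call a selected coordinate *close* for $\mathbf x\in X$ if $x_i$ is within $ts_i$ of the marked endpoint. Reflecting a close coordinate in this endpoint keeps the point in $C$ and moves it by at most $t$. For $\mathbf x$ uniform in $X$, the number of close coordinates is binomial with mean $2k$. Let $A_X$ be the set of points of $G\cap X^\circ$ with at least $k$ close coordinates. Then

$$\sum_X|A_X|\ge|G|-\eta-e^{-k/4}.$$

For a set $S$ of selected coordinates, let $R_S$ reflect the coordinates in $S$ in their marked endpoints. Let $A_{X,S}$ consist of the points of $A_X$ whose first $k$ close coordinates include $S$, and put $U_X=\bigcup_SR_S(A_{X,S})\subset C$. The boxes $R_S(X)$ have disjoint interiors, and each point of $A_X$ lies in exactly $2^k$ of the sets $A_{X,S}$. Hence $|U_X|=2^k|A_X|$.

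Suppose that $\mathbf y$ lies in $U_{X_1},\dots,U_{X_p}$ for distinct boxes $X_j$. There are points $\mathbf x_j\in G\cap X_j^\circ$ within $t\sqrt k$ of $\mathbf y$. All the sets $X_j^\circ$ are then within $2t\sqrt k=4k^{3/2}/m$ of $\mathbf x_1\in G$, so $p\le2^{k/2}$. Therefore

$$2^k\big(|G|-\eta-e^{-k/4}\big)\le\sum_X|U_X|\le2^{k/2}.$$

The claim follows because $2^{-k/2}\le e^{-k/4}$. □

**Theorem 1** *Suppose that*

$$k=\left\lfloor\tfrac14\min\left\{n,\,(n^2K/\Lambda)^{1/3}\right\}\right\rfloor\ge1.$$

*For every prescribed subdivision, and for every Lipschitz rule, there is a set $G\subset C$ with $|G|\le2e^{-k/4}$ and the following property. If $\mathbf x^*\notin G$, (1) holds and the bounds are sharp with pre-factor $K$, then*

$$N(\varepsilon)\ge2^{k/2}\quad\text{for all }\varepsilon\le K/8.$$

*Proof* If $\|\mathbf y-\mathbf x^*\|\le4k^{3/2}/n$, then $f(\mathbf y)-f^*\le8\Lambda k^3/n^2\le K/8$. By (3), every node that contains such a point and has width greater than $1/2$ is branched.

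For a prescribed subdivision, apply Lemma 1 to $\mathcal P_{1/2}$ with $m=n$ and $X^\circ=X$. More than $2^{k/2}$ boxes contain such a point. Their parents are branched, so they are all visited.

For a Lipschitz rule, let $t_i$ be a fixed point of $c_i$. For $\mathbf x^*$ uniform in $C$, the events $|x_i^*-t_i|\le2k/n$ are independent and have probability at least $2k/n$. Thus, outside a set of volume at most $e^{-k/4}$, there is a set $S$ of $k$ coordinates with $|c_i(x_i^*)-x_i^*|\le4k/n$. Define

$$y_i=c_i(x_i^*)\ \ (i\in S),\qquad y_i=x_i^*\ \ (i\notin S).\tag{4}$$

Then $\mathbf y\in\operatorname{int}C$ and $\|\mathbf y-\mathbf x^*\|\le4k^{3/2}/n$. A leaf containing $\mathbf y$ has width at most $1/2$, so it has been cut in every coordinate. In particular, it lies on one side of each hyperplane $x_i=y_i$ with $i\in S$. The leaves containing $\mathbf y$ cover a neighborhood of $\mathbf y$, so there are at least $2^k$ of them. □

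### 2.2 A subdivision that is efficient at every location

Midpoint bisection cannot match Theorem 1 everywhere. If $\mathbf x^*$ is the center of $C$, the bounds are sharp and $\varepsilon<K$, it visits at least $2^n$ nodes. A small change removes all such bad locations.

**Definition 4** The *middle-third subdivision* cuts the first longest side of each node at a point drawn uniformly from the middle third of that side. The draws at different nodes are independent.

Perturbed cuts are familiar from space-partitioning data structures, see for example [4]. Their purpose here is to prevent the cuts of neighboring boxes from lining up.

**Lemma 2** *Let $\mathbf x\in C$, $0<\delta<1$, $a>0$ and $\theta=n^2/(a\delta)^2$. For the middle-third subdivision, the sum*

$$Z=\sum_{Y\in\mathcal P_\delta}e^{-\theta d(\mathbf x,Y)^2}$$

*satisfies $\mathbb EZ\le e^{16a}$ and $\mathbb P(Z>2be^{32a})\le2e^{-b}$ for all $b>0$.*

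*Proof* For a node $X$ in or above $\mathcal P_\delta$, put

$$Z(X)=\sum_{Y\in\mathcal P_\delta,\ Y\subset X}e^{-\theta[d(\mathbf x,Y)^2-d(\mathbf x,X)^2]}.$$

Thus $Z(C)=Z$, and $Z(X)=1$ for $X\in\mathcal P_\delta$.

Let $w(X)>\delta$, let $X$ be cut at $x_i=c$, and let $\hat{\mathbf x}$ be the projection of $\mathbf x$ onto $X$. One child $X'$ contains $\hat{\mathbf x}$. For all $\mathbf y\in X$,

$$\|\mathbf x-\mathbf y\|^2\ge\|\mathbf x-\hat{\mathbf x}\|^2+\|\hat{\mathbf x}-\mathbf y\|^2.$$

Hence the other child $X''$ satisfies $d(\mathbf x,X'')^2\ge d(\mathbf x,X)^2+(c-\hat x_i)^2$, and

$$Z(X)\le Z(X')+VZ(X''),\qquad V=e^{-\theta(c-\hat x_i)^2}\in[0,1].\tag{5}$$

The density of $c$ is $3/w(X)$, so $\mathbb EV\le q_X:=3\sqrt{\pi/\theta}\,/w(X)$.

Let $\Gamma(X)$ be the supremum, over all possible descents from $X$ to $\mathcal P_\delta$, of the sum of the values $q$ at the nodes that are cut. Each child of $X$ has $\Gamma\le\Gamma(X)-q_X$. Along a descent, the lengths at which a given coordinate is cut exceed $\delta$, and each is at most $2/3$ of the preceding one. Their reciprocals sum to at most $3/\delta$. Consequently

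$$\Gamma(X)\le9n\sqrt{\pi/\theta}\,/\delta=9\sqrt\pi\,a\le16a.$$

The depth of $\mathcal P_\delta$ is bounded, so induction from $\mathcal P_\delta$ upward applies. By (5) and $1+q\le e^q$, it gives $\mathbb EZ(X)\le e^{\Gamma(X)}$. This proves the first claim.

Next let $e^t-1=e^{-32a}$. It is shown by the same induction that

$$\mathbb Ee^{tZ(X)}\le1+(e^t-1)e^{2\Gamma(X)}.$$

Equality holds on $\mathcal P_\delta$. For the inductive step, put $u=(e^t-1)e^{2(\Gamma(X)-q_X)}\le1$. Given $c$, the two subtrees are independent, and convexity gives $e^{tVz}\le1+V(e^{tz}-1)$. Hence

$$\mathbb Ee^{tZ(X)}\le(1+u)(1+q_Xu)\le1+u(1+2q_X)\le1+ue^{2q_X},$$

as required. Thus $\mathbb Ee^{tZ}\le2$. Since $t\ge e^{-32a}/2$, Markov's inequality proves the second claim. □

**Theorem 2** *Consider problems that satisfy (2), lower bounds with pre-factor $K$ that need not be sharp, and tolerances $0<\varepsilon<K$. Put*

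$$a=\left\lceil(n^2K/\lambda)^{1/3}\right\rceil,\qquad J=\left\lceil\tfrac12\log_2(K/\varepsilon)\right\rceil.$$

*(a) For each such problem, the middle-third subdivision gives $\mathbb EN(\varepsilon)\le5nJe^{24a}$.*

*(b) With probability at least $3/4$, the subdivision drawn satisfies*

$$N(\varepsilon)\le n^3J^2e^{52a}$$

*simultaneously for all such problems and bounds, that is, for all $\mathbf x^*$, $f$, $\lambda$, $K$ and $\varepsilon$.*

*Proof* A branched node satisfies $\frac\lambda2d(\mathbf x^*,X)^2<Kw(X)^2-\varepsilon$. Thus $w(X)\in(\delta,2\delta]$ for some $\delta=2^{-j}$ with $1\le j\le J$. With $\theta$ as in Lemma 2, it also follows that $\theta d(\mathbf x^*,X)^2\le8a$.

The node has a descendant in $\mathcal P_\delta$ at the same distance from $\mathbf x^*$. Each member of $\mathcal P_\delta$ has at most $2n$ ancestors with width in $(\delta,2\delta]$, because two cuts reduce a side of length at most $2\delta$ to less than $\delta$. Therefore

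$$N(\varepsilon)\le1+4n\sum_{j=1}^JM_j,\qquad M_j=\#\{Y\in\mathcal P_{2^{-j}}:\theta d(\mathbf x^*,Y)^2\le8a\}.\tag{6}$$

(a) Take $\mathbf x=\mathbf x^*$ in Lemma 2 and use $M_j\le e^{8a}Z$.

(b) The grid in $C$ with spacing $2^{-j}/n^2$ has $(n^22^j+1)^n\le e^{2n^2j}$ points. For all integers $j,a\ge1$, apply Lemma 2 at each of these points with

$$b=2n^2j+j+a+1\le5n^2ja.$$

All the resulting bounds hold except with probability at most $\sum_{j,a\ge1}2e^{-j-a-1}<1/4$.

Suppose they hold, and let $\mathbf x^*$ be arbitrary. Some grid point $\mathbf x$ is within $2^{-j}/n$ of $\mathbf x^*$. Each box counted by $M_j$ then satisfies

$$\theta d(\mathbf x,Y)^2\le(\sqrt{8a}+1/a)^2\le8a+7.$$

Hence $M_j\le10n^2ja\,e^{40a+7}$. By (6), $N(\varepsilon)\le41n^3J^2a\,e^{40a+7}\le n^3J^2e^{52a}$. □

### 2.3 The limit of small tolerances

In this subsection $f$ is twice differentiable at $\mathbf x^*$ with positive definite Hessian $\mathbf H$. Conditions (1) and (2) are not needed. The size of the cluster is measured by

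$$\nu=\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{\log_2(1/\varepsilon)}.$$

Let $E=\{\mathbf y:\mathbf y^{\mathrm T}\mathbf H\mathbf y\le2K\}$. By Taylor's theorem, compactness and uniqueness of the minimizer, for each $\eta\in(0,1)$ there is $\tau_0>0$ such that, for $\tau\le\tau_0$,

$$f-f^*\le(1-\eta)K\tau^2\quad\text{on }\mathbf x^*+(1-\eta)\tau E,\tag{7}$$

$$\{f-f^*\le K\tau^2\}\subset\mathbf x^*+(1+\eta)\tau E\subset\operatorname{int}C.\tag{8}$$

Adding a segment of length $s$ to a convex body increases its volume by $s$ times the volume of its projection along the segment. Applying this classical fact to each side of a box $X$ gives

$$\frac{|X+\tau E|}{|X|}=\sum_{S\subset\{1,\dots,n\}}v_S\prod_{i\in S}\frac\tau{s_i(X)}.\tag{9}$$

Here $v_\emptyset=1$ and $v_S$ is the volume of the projection of $E$ onto the coordinates in $S$. If $S$ has $k$ elements and $\gamma_k$ is the volume of the unit ball in $\mathbb R^k$, then

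$$v_S=\gamma_k(2K)^{k/2}\sqrt{\det\big((\mathbf H^{-1})_{SS}\big)}.$$

Put $W(t)=|C+tE|=\sum_Sv_St^{\#S}$. All ellipsoids below are centered at the origin.

The next lemma converts an average over space into a count along the levels of one tree. Its weights prevent very thin boxes from dominating the average, and they prevent a node from being counted on several levels.

**Lemma 3** *Fix a prescribed subdivision and an ellipsoid $F$, and put*

$$\omega_\tau(X)=\frac{w(X)}\tau\,\frac{|X+\tau F|}{|X|}.$$

*Suppose there are $M,\mu>0$ such that, for all $0<\delta<1$ and $Y\in\mathcal P_\delta$,*

$$\int_{\delta/2}^\delta\ \sum_{X\in\mathcal P_\tau,\ X\subset Y}|X|\min\{\omega_\tau(X),M\}\,\frac{d\tau}\tau\ge\mu|Y|.\tag{10}$$

*Then, for all $\mathbf x^*$ outside a null set, every problem with sharp bounds and $F\subset\operatorname{int}E$ has $\nu\ge\mu/2$.*

*Proof* Let $\pi_\tau(X)=\min\{w(X)/\tau,\ M|X|/|X+\tau F|\}$. For $t\ge1$ and $j\ge1$, define

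$$\Phi_j^t(\mathbf x)=\int_{2^{-j-1}}^{2^{-j}}\ \sum_{X\in\mathcal P_\tau}\pi_\tau(X)\,\mathbf 1[\mathbf x\in X+t\tau F]\,\frac{d\tau}\tau.$$

Implied constants in this proof may depend on $n$, $F$, $M$ and $t$. The boxes that contribute to the sum do not overlap and lie within $O(\tau)$ of $\mathbf x$. Also $\pi_\tau(X)\le M|X|/(\tau^n|F|)$. Thus $\Phi_j^t$ is bounded uniformly in $j$ and $\mathbf x$.

Let $m$ be a large integer, let $j\ge m$, and let $D\subset C$ be a dyadic cube of side $2^{m-j}$. The boxes $Y\in\mathcal P_{2^{-j}}$ with $Y+2^{-j}F\subset D$ cover all but a fraction $O(2^{-m})$ of $D$. Since

$$\pi_\tau(X)\,|X+\tau F|=|X|\min\{\omega_\tau(X),M\},$$

(10) shows that the mean of $\Phi_j^1$ over $D$ is at least $(1-O(2^{-m}))\mu$.

Fix $t>1$. Let $\Psi_j(\mathbf x)$ be the supremum of $\Phi_j^1$ over the dyadic cube of side $2^{-j-m}$ that contains $\mathbf x$. For large $m$, one has $\Phi_j^1\le\Psi_j\le\Phi_j^t$ for all $j$.

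Let $\mathcal D_j$ be the $\sigma$-algebra generated by the dyadic cubes of side $2^{-j}$. As $j$ runs through a residue class modulo $2m$, the functions $\Psi_j-\mathbb E[\Psi_j\mid\mathcal D_{j-m}]$ are bounded martingale differences. Their averages therefore tend to zero almost everywhere. Letting $m\to\infty$ gives, for almost every $\mathbf x$ and all rational $t>1$,

$$\liminf_{J\to\infty}\frac1J\sum_{j=1}^J\Phi_j^t(\mathbf x)\ge\mu.\tag{11}$$

Let $\mathbf x^*$ be such a point. Choose a rational $t>1$ and $\eta>0$ with $tF\subset(1-\eta)E$. Suppose that $\sqrt{\varepsilon/(\eta K)}\le\tau\le\tau_0$, $X\in\mathcal P_\tau$ and $\mathbf x^*\in X+t\tau F$. By (7), the parent of $X$ satisfies (3), so $X$ is visited. The total weight of one node over all scales is at most $\int_{w(X)}^\infty w(X)\tau^{-2}\,d\tau=1$. Hence $N(\varepsilon)\ge\sum_j\Phi_j^t(\mathbf x^*)$, where $j$ runs from a constant to $\frac12\log_2(1/\varepsilon)$ minus a constant. The claim follows from (11). □

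#### 2.3.1 Case 1: Arbitrary Hessian

Let $Q_0\supset C$ be a box with a vertex at the origin. *Cyclic bisection of $Q_0$* halves the coordinates $1,\dots,n$ in turn and then repeats. Nodes are intersected with $C$, and cuts that miss the interior of a node are skipped. This is a prescribed subdivision. Let $Q_m$ be obtained from $Q_0$ by halving its first $m$ sides.

**Theorem 3** *Suppose that the bounds are sharp. Each of the following holds for all $\mathbf x^*$ outside a null set that does not depend on $f$ or $K$.*

*(a) For any given prescribed subdivision, $\nu\ge\frac{\ln2}2\,(W(1)-1)$.*

*(b) For every algorithm that always cuts at midpoints, however it selects variables, $\nu\ge\frac12W(2)$.*

*(c) For cyclic bisection of a given box $Q_0$,*

$$\lim_{\varepsilon\to0}\frac{N(\varepsilon)}{\log_2(1/\varepsilon)}=\sum_{m=0}^{n-1}\sum_Sv_S\prod_{i\in S}\frac{w(Q_m)}{s_i(Q_m)}.\tag{12}$$

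*For $Q_0=C$, this limit lies between $nW(1)$ and $nW(2)$, and $W(2)\le W(1)^2$.*

*Proof* (a) Let $F$ be an ellipsoid defined by a rational matrix, and apply (9) to $F$. For $X\in\mathcal P_\tau$ and $S\ne\emptyset$, one has $(w(X)/\tau)\prod_{i\in S}(\tau/s_i)\ge1$. Thus $\omega_\tau(X)\ge M:=|C+F|-1$, and (10) holds with $\mu=M\ln2$. Apply Lemma 3 to all these ellipsoids and let $F$ approach $E$ from inside.

The other parts use the following fact. Fix a box $Q$ and an ellipsoid $F$. Let $g_j(\mathbf x)$ be the number of cells that meet $\mathbf x+2^{-j}F$ in the grid of translates of $2^{-j}Q$ anchored at the origin. Then $g_j(\mathbf x)=g_0(2^j\mathbf x)$, and $g_0$ is bounded and periodic with mean $|Q+F|/|Q|$. The doubling map on the torus is ergodic. By Birkhoff's theorem,

$$\frac1J\sum_{j=1}^Jg_j(\mathbf x)\to\frac{|Q+F|}{|Q|}\tag{13}$$

for almost every $\mathbf x$. By monotonicity and approximation with rational matrices, one null set serves for all $F$.

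(b) Let $0<\eta<1/2$ and $\tau=2^{-j}$ with $\sqrt{\varepsilon/(\eta K)}<2\tau\le\tau_0$. Let $D$ be a dyadic cube of side $\tau$ that meets $\mathbf x^*+2(1-2\eta)\tau E$. Its interior contains a point $\mathbf y$ of $\mathbf x^*+2(1-\eta)\tau E$. By (7) and (3), every node that contains $\mathbf y$ and has width at least $2\tau$ is branched.

Widths are powers of two, and a cut at most halves the width. Hence some visited node of width exactly $\tau$ contains $\mathbf y$. Its sides are dyadic intervals, so it lies in $D$. Different pairs $(j,D)$ therefore give different nodes. There are $\frac12\log_2(1/\varepsilon)+O(1)$ admissible values of $j$. Apply (13) and let $\eta\to0$.

(c) The small nodes near $\mathbf x^*$ are exactly the nearby cells of the grids of $2^{-j}Q_m$ with $0\le m<n$. By (8), a branched node of small width $w$ meets $\mathbf x^*+(1+\eta)wE$, and it has $w>\sqrt{\varepsilon/K}$. By (7) and (3), a small node is branched if it meets $\mathbf x^*+(1-\eta)wE$ and $w>\sqrt{\varepsilon/(\eta K)}$. The number of nodes that are not small is bounded independently of $\varepsilon$.

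For each $m$, both conditions allow $\frac12\log_2(1/\varepsilon)+O(1)$ values of $j$. Since $N(\varepsilon)-1$ is twice the number of branched nodes, (13) and (9) give (12) as $\eta\to0$.

For $Q_0=C$, every ratio $w/s_i$ in (12) equals 1 or 2. Finally, $C+E=\frac12C+\frac12(C+2E)$, so the Brunn–Minkowski inequality gives $W(1)^2\ge W(0)W(2)=W(2)$. □

#### 2.3.2 Case 2: Isotropic Hessian

For $\mathbf H=\lambda\mathbf I$, the best prescribed subdivision can be identified to leading order in the exponent. The factor $1/\ln2$ below comes from an adaptation of the argument of de Bruijn and Erdős [5] on the longest interval in a successively divided circle.

**Theorem 4** *Let $\mathbf H=\lambda\mathbf I$, let the bounds be sharp, and put $\sigma=(n^2K/\lambda)^{1/3}$. Suppose $n\to\infty$ with $\sigma/\ln n\to\infty$ and $\sigma/n\to0$. The following hold for almost every $\mathbf x^*$, with error terms that depend only on $n$ and $\sigma$.*

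*(a) Every prescribed subdivision satisfies*

$$\ln\nu\ge(c_*-o(1))\,\sigma,\qquad c_*=\tfrac32\big(4\pi/\ln^22\big)^{1/3}=4.45\ldots$$

*(b) Cyclic bisection of $Q_0=\prod_{i=1}^n[0,2^{(n-i)/n}]$ attains $\ln\nu=(c_*+o(1))\,\sigma$.*

*(c) Cyclic bisection of $C$ gives $\ln\nu=(c_0+o(1))\,\sigma$ with $c_0=\frac32(16\pi)^{1/3}=5.53\ldots$ No selection of variables lowers this constant if all cuts are at midpoints.*

*Proof* The set $E$ is a ball of radius $r=\sqrt{2K/\lambda}$, and $n^2r^2=2\sigma^3$. Put $T_k(R)=\gamma_kR^k/k!$ and $\kappa(R)=(2\pi R^2)^{1/3}$. By Stirling's formula, for $k\ge1$,

$$\frac1{O(k)}\left(\frac{e\kappa}k\right)^{3k/2}\le T_k(R)\le\left(\frac{e\kappa}k\right)^{3k/2}\le e^{3\kappa/2}.\tag{14}$$

Note that $\frac32\kappa(nr/\ln2)=c_*\sigma$ and $\frac32\kappa(2nr)=c_0\sigma$. Let $e_k$ be the $k$th elementary symmetric polynomial. For $\mathbf z\in[0,L]^n$, summing over distinct indices one at a time gives

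$$\Big(\sum_iz_i-kL\Big)_+^k\le k!\,e_k(\mathbf z)\le\Big(\sum_iz_i\Big)^k.\tag{15}$$

(a) Let $F$ be a ball of rational radius $r'<r$. Fix $L\ge2$ and $1\le k\le n$. For $X\in\mathcal P_\tau$, put $z_i=\min\{\tau/s_i(X),L\}$. Then

$$\omega_\tau(X)\ge\frac1L\gamma_kr'^ke_k(\mathbf z)\ge\frac1LT_k\Big(r'\big(\textstyle\sum_iz_i-kL\big)_+\Big).\tag{16}$$

The first inequality is immediate from (9) if $w(X)/\tau\ge1/L$. Otherwise all $z_i$ equal $L$, and $(w(X)/\tau)\prod_{i\in S}(\tau/s_i)\ge L^{k-1}$ whenever $\#S=k$. The second inequality is (15). The middle term of (16) is bounded by a constant, which is taken as $M$.

It is claimed that, for each $Y\in\mathcal P_\delta$ and each $i$,

$$\int_{\delta/2}^\delta\ \sum_{X\in\mathcal P_\tau,\ X\subset Y}|X|\,z_i\,\frac{d\tau}\tau\ge\frac L{L+1}|Y|.\tag{17}$$

A generic line in direction $i$ through $Y$ meets it in a segment of length $s\le\delta$. The tiling $\mathcal P_\tau$ divides this segment into pieces of lengths $s'\le\tau$. Let $h(\tau)=\sum_{s'}\min\{1,Ls'/\tau\}$. By Fubini's theorem, it suffices to show that $\int_{\delta/2}^\delta h\,d\tau\ge sL/(L+1)$.

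Subadditivity gives $h(\tau)\ge\min\{1,Ls/\delta\}$. If $Ls<\delta$, the integral is at least $Ls/2\ge s$. Otherwise $h\ge1$ throughout. Moreover, $h(\tau)\ge2$ whenever $s\ge\tau+\tau/L$, for the following reasons.

- If two pieces have length at least $\tau/L$, each contributes 1.
- If exactly one does, the others have total length at least $\tau/L$ and together contribute at least 1.
- If none does, then $h(\tau)=Ls/\tau\ge L+1$.

The integral is thus at least $\delta/2+(sL/(L+1)-\delta/2)_+$. This proves (17).

The measure $|X|\,d\tau/\tau$ in (17) has total mass $|Y|\ln2$. By (16), (17) and Jensen's inequality, (10) holds with

$$\mu=\frac{\ln2}L\,T_k\!\left(r'\Big(\frac{nL}{(L+1)\ln2}-kL\Big)_+\right).$$

Apply Lemma 3 and let $r'\to r$. Choose $k=\lfloor\kappa(nr/\ln2)\rfloor$ and $L=\sqrt{n/k}$. Then $L\to\infty$ and $kL=o(n)$, so the argument of $T_k$ is $(1-o(1))nr/\ln2$. By (14), $\ln\nu\ge(c_*-o(1))\sigma-O(\ln n)$, which proves (a).

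(b) For every $m$, the ratios $w(Q_m)/s_i(Q_m)$ are $1,2^{1/n},\dots,2^{(n-1)/n}$ in some order. Their sum is $1/(2^{1/n}-1)\le n/\ln2$. By (12), (14) and (15), $\nu\le n(n+1)e^{c_*\sigma}$. Together with (a), this proves (b).

(c) By (14) and (15), $T_k(2r(n-k))\le W(2)\le(n+1)e^{c_0\sigma}$. Taking $k=\lfloor\kappa(2nr)\rfloor$ gives $\ln W(2)=(c_0+o(1))\sigma$. The claim follows from Theorem 3(b) and (c). □

## 3 Discussion of Theorems 1–4

First, consider the relation to earlier estimates. With $\delta=\sqrt{\varepsilon/K}$, the ellipsoid covered in [14] is $\mathbf x^*+\delta E$. The number $W(1)=\sum_Sv_S$ is the mean number of grid cubes of width $\delta$ that meet it. Theorem 3 shows that this one quantity governs the problem for every Hessian: no prescribed subdivision does better than a constant times $W(1)-1$, and bisection achieves $nW(1)^2$.

The term of $W(1)$ with $S=\{1,\dots,n\}$ is the volume estimate of Neumaier, in the form given in [14, Eq. (5)]. The term with $S=\emptyset$ is the single box found in [14] below the threshold. In the range of Theorem 4, both terms are negligible, and the sum is dominated by sets with about $\sigma$ elements, up to a constant factor. Table 1 shows that the difference is already large in modest dimensions.

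| $n$ | Volume estimate | Centered minimizer [14] | $W(1)$ |
|---|---|---|---|
| 5 | $0.16$ | 1 | $21$ |
| 10 | $2.5\times10^{-3}$ | 1 | $238$ |
| 20 | $2.5\times10^{-8}$ | 1 | $1.5\times10^4$ |
| 50 | $1.5\times10^{-28}$ | 1 | $2.7\times10^8$ |

Table 1: Number of boxes of width $\delta$ in the cluster for $\mathbf H=\lambda\mathbf I$ and $K=\lambda/8$

Second, consider how small $K$ must be.

1. *Bounded cluster.* Let $R=\sum_i\sqrt{2K(\mathbf H^{-1})_{ii}}$. Since $\sum_iv_{\{i\}}=2R$ and $v_S\le\prod_{i\in S}v_{\{i\}}$, one has $1+2tR\le W(t)\le e^{2tR}$. For cyclic bisection of $C$ with sharp bounds, the mean number $\nu/n$ of branched boxes per level is therefore between $1+2R$ and $e^{4R}$ at almost every location. It stays bounded as $n$ grows exactly when $R$ does. For $\mathbf H=\lambda\mathbf I$, this means $K=O(\lambda/n^2)$.
2. *Polynomial cluster.* For well-conditioned problems with sharp bounds, Theorems 1 and 2 show that a prescribed subdivision with polynomial dependence on $n$ at most locations exists exactly when $K=O(\lambda\ln^3n/n^2)$.
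3. *Subexponential cluster.* For the same problems, the dependence $e^{o(n)}$ is attainable by a prescribed subdivision exactly when $K=o(\lambda n)$. It is then attainable at all locations at once.

In particular, any fixed ratio $K/\lambda>0$ gives $\exp(\Theta(n^{2/3}))$, on either side of $1/8$.

These conclusions do not contradict [14]. They show that its centering assumption carries a superpolynomial amount of work. The lower bounds do not apply to methods that deliberately place a box around a computed minimizer, such as back-boxing [12], or to domain reduction. Rather, they show that some device outside the rules of Section 2 is necessary before a dimension-free threshold can take effect.

## 4 Lower bounds for αBB and McCormick relaxations

Relaxations used in practice are not sharp, since their gap vanishes at the vertices of a box. Lemma 1, however, only needs a large gap on most of each box.

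For $\mathbf x\in X$, put $d_i=\min\{x_i-x_i^L,\ x_i^U-x_i\}$. Let $LB(X)=\min_Xf_X^{cv}$. Suppose there are $p$ pairwise disjoint index sets $\{i_l,j_l\}$, with $i_l=j_l$ allowed, such that

$$f(\mathbf x)-f_X^{cv}(\mathbf x)\ge\alpha\sum_{l=1}^pd_{i_l}d_{j_l}\quad\text{for all boxes }X\subset C\text{ and all }\mathbf x\in X.\tag{18}$$

Two standard relaxations have this property.

- The αBB relaxation with a fixed parameter $\alpha$ has gap $\alpha\sum_i(x_i-x_i^L)(x_i^U-x_i)$. It satisfies (18) with $p=n$, and it has pre-factor $\alpha n/4$ [14, Theorem 2].
- Let $f$ be quadratic with Hessian $\mathbf H$, and replace each term $H_{ij}x_ix_j$ with $i<j$ by its McCormick envelope. The gap of this term lies between $|H_{ij}|d_id_j$ and $|H_{ij}|s_is_j/4$. Thus (18) holds for any $p$ disjoint pairs with $|H_{ij}|\ge\alpha$. If $\mathbf H$ is tridiagonal with off-diagonal entries $\pm\alpha$, one may take $p=\lfloor n/2\rfloor$ and $K=\alpha n/4$.

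**Theorem 5** *Suppose that (1) holds and $0<\alpha\le\Lambda$.*

*(a) Assume (18). Let $q=\lfloor p/2\rfloor$ and suppose $k=\lfloor q(\alpha/\Lambda)^{1/3}/21\rfloor\ge1$. For every prescribed subdivision and all $\mathbf x^*$ outside a set of volume at most $3e^{-k/4}$, one has $N(\varepsilon)\ge2^{k/2}$ for all $\varepsilon\le\alpha q/1024$.*

*(b) Consider αBB relaxations with fixed $\alpha$, and suppose $k=\lfloor n(\alpha/\Lambda)^{1/2}/15\rfloor\ge1$. For every Lipschitz rule whose functions $c_i$ take values in $[1/5,4/5]$ and all $\mathbf x^*$ outside a set of volume at most $e^{-k/4}$, one has $N(\varepsilon)\ge2^{k/2}$ for all $\varepsilon\le\alpha/25$.*

*Proof* (a) Call the $l$th pair *small* in $X$ if $s_{i_l}s_{j_l}\le1/4$. The root has no small pair, a cut creates at most one, and all pairs are small once $w(X)\le1/2$. The first nodes along each path with exactly $q$ small pairs thus form a finite tiling $\mathcal P$. Each $X\in\mathcal P$ has at least $q$ sides of length at most $1/2$, and at least $q$ pairs that are not small.

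Let $X^\circ=\{\mathbf x\in X:\sum_ld_{i_l}d_{j_l}\ge q/512\}$, and let $\mathbf x$ be uniform in $X$. For each pair, independently and with probability at least $1/4$, its coordinates lie in the middle halves of their sides. If the pair is not small, then $d_{i_l}d_{j_l}>1/64$ in this event. The Chernoff bound gives $|X^\circ|\ge(1-e^{-q/32})|X|$.

Apply Lemma 1 with $m=q$ and $\eta=e^{-q/32}\le e^{-k/4}$. Outside the exceptional set, more than $2^{k/2}$ of the sets $X^\circ$ contain a point $\mathbf y$ with

$$f(\mathbf y)-f^*\le8\Lambda k^3/q^2<\alpha q/1024.$$

The distances $d_i$ at $\mathbf y$ can only increase when $X$ is replaced by an ancestor. By (18), every ancestor has lower bound at most $f(\mathbf y)-\alpha q/512<f^*-\varepsilon$. Hence all these boxes are visited.

(b) Construct $S$ and $\mathbf y$ as in (4). Then $f(\mathbf y)-f^*\le8\Lambda k^3/n^2<\alpha k/25$. In a node containing $\mathbf y$, each uncut coordinate $i\in S$ contributes $\alpha y_i(1-y_i)\ge4\alpha/25$ to the gap at $\mathbf y$. If at least $k/2$ of them are uncut, the gap is at least $2\alpha k/25>f(\mathbf y)-f^*+\varepsilon$, and the node is branched.

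Every leaf containing $\mathbf y$ therefore lies on one side of at least $k/2$ of the hyperplanes $x_i=y_i$. It covers at most a fraction $2^{-k/2}$ of a small cube centered at $\mathbf y$. These leaves cover the cube, and the claim follows. □

Theorem 2 with $K=\alpha n/4$ matches part (a). For both examples above, on well-conditioned problems with $\alpha\le\Lambda$, the best prescribed subdivision visits

$$\exp\Big(\Theta\big(n(\alpha/\lambda)^{1/3}\big)\Big)$$

nodes at a typical location and a sufficiently small tolerance, up to factors polynomial in $n$ and $\log(K/\varepsilon)$.

For αBB relaxations, the criterion derived in [14] for polynomial growth is $\alpha\le9\lambda/n$. At $\alpha=9\lambda/n$, the count for the best prescribed subdivision is $\exp(\Theta(n^{2/3}))$. By part (b), it is still $\exp(\Omega(\sqrt n))$ under midpoint branching with the best possible choice of variables. These statements concern fixed $\alpha$, since (18) can fail when $\alpha$ is recomputed on each node.

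## 5 Conclusion

The cluster at a nondegenerate interior minimizer has been counted without assuming that the minimizer is centered in a box. For well-conditioned problems with sharp second-order bounds and $K\le\lambda n$, the best subdivision fixed in advance visits $\exp(\Theta((n^2K/\lambda)^{1/3}))$ nodes, up to polynomial factors. Variable selection does not improve this rate under midpoint branching, and independently perturbed cuts attain it at every location. Tighter relaxations thus reduce the exponent in proportion to the cube root of the pre-factor. For these branching rules, no pre-factor that is a fixed multiple of the curvature makes the cluster polynomial in the dimension.

## References

1. Adjiman CS, Dallwig S, Floudas CA, Neumaier A (1998) A global optimization method, αBB, for general twice-differentiable constrained NLPs–I. Theoretical advances. Computers & Chemical Engineering 22(9):1137–1158
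2. Aiger D, Kaplan H, Sharir M (2014) Reporting neighbors in high-dimensional Euclidean space. SIAM Journal on Computing 43(4):1363–1395
3. Belotti P, Lee J, Liberti L, Margot F, Wächter A (2009) Branching and bounds tightening techniques for non-convex MINLP. Optimization Methods and Software 24(4–5):597–634
4. Dasgupta S, Freund Y (2008) Random projection trees and low dimensional manifolds. In: Proceedings of the 40th ACM Symposium on Theory of Computing, pp 537–546
5. de Bruijn NG, Erdős P (1949) Sequences of points on a circle. Indagationes Mathematicae 11:46–49
6. Du K, Kearfott RB (1994) The cluster problem in multivariate global optimization. Journal of Global Optimization 5(3):253–265
7. Filtser A (2020) Scattering and sparse partitions, and their applications. arXiv:2001.04447
8. Filtser A, Jiang SHC, Li Y, Naredla AM, Psarros I, Yang Q, Zhang Q (2025) Faster approximation algorithms for k-center via data reduction. arXiv:2502.05888
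9. Kannan R, Barton PI (2017) The cluster problem in constrained global optimization. Journal of Global Optimization 69(3):629–676
10. McCormick GP (1976) Computability of global solutions to factorable nonconvex programs: Part I – Convex underestimating problems. Mathematical Programming 10:147–175
11. Neumaier A (2004) Complete search in continuous global optimization and constraint satisfaction. Acta Numerica 13:271–369
12. Van Iwaarden RJ (1996) An improved unconstrained global optimization algorithm. PhD thesis, University of Colorado at Denver
13. Vander Woude J, Dixon P, Pavan A, Radcliffe J, Vinodchandran NV (2023) Geometry of rounding: near optimal bounds and a new neighborhood Sperner's lemma. arXiv:2304.04837
14. Wechsung A, Schaber SD, Barton PI (2014) The cluster problem revisited. Journal of Global Optimization 58(3):429–438
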